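# The Amortized Cost of Consensus over Unknown Time-Varying Networks Is Θ(log N) for Long Packets, with Consequences for Subspace Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies consensus and subspace tracking over networks whose topology changes arbitrarily between rounds, subject only to connectivity. Each of $N$ nodes broadcasts one packet per round without knowing who will hear it. Prior methods need order $N$ or more rounds per packet of exact network-wide sums. It is shown that, for sufficiently long packets, the optimal amortized cost is $\Theta(\log N)$. The lower bound holds for all protocols and packet lengths, even when every topology is a path. The upper bound needs polynomial packet length and latency in undirected networks of bounded degree, and exponential ones in general directed networks. Consequently, $O(\log N)$ real scalars per node per measurement suffice to match the asymptotic error covariance of the centralized Oja's rule. Conversely, in a Gaussian spiked model, any tracker within a factor $1+\epsilon$ of the centralized error needs $\Omega(\log N\,\log(1/\epsilon))$ bits per node per measurement, for small $\epsilon$.

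## I. INTRODUCTION

Many signal processing tasks begin by estimating the principal subspace of a stream of vectors. In a sensor network, each of $N$ nodes sees one entry of each vector. Trackers such as Oja's rule [1] then need one network-wide sum per measurement. Computing these sums by gossip [2] makes the network communicate much faster than it measures. Nokleby and Bajwa [3] observed that a tracker tolerates latency, so the sums can be computed in batches. Using hierarchical averaging [4], they matched the centralized convergence speed with $O(\log N)$ bandwidth and power. Their method needs a fixed, known grid, and so gives up gossip's tolerance of unknown and changing topologies.

In this paper, we ask what that tolerance costs. We use the dynamic network model of Kuhn, Lynch, and Oshman [5], in which an adversary chooses a connected graph after the nodes have chosen their packets. Linear averaging over changing graphs takes order $N^2$ rounds [6]. Network coding disseminates $k$ long packets in $O(k+N)$ rounds [7], [8], so collecting all inputs costs $O(N)$ rounds per packet of sums. We know of no better amortized bound for exact sums in this model.

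Earlier throughput results for computation assume a fixed network [9], [10]. Earlier lower bounds restrict the protocol to token forwarding [11], or concern a single aggregate under address-oblivious gossip [12]. Bounds for estimation from distributed features [13], [14] do not involve an unknown topology.

We determine the amortized cost for long packets up to a constant factor.

- In undirected networks of degree at most $\Delta$, $k$ packets of sums take $O((\Delta k+N)\log N)$ rounds, with packets of polynomial length (Theorem 1).
- In arbitrary strongly connected networks, $O(\log N)$ rounds per packet suffice, with packet length and latency exponential in $N$. The cost falls to $O(1)$ if nodes know who is about to hear them (Theorem 2).
- Without that knowledge, every protocol over a finite alphabet needs $\Omega(\log N)$ rounds per packet (Theorem 3). Summing is therefore strictly harder than disseminating, even with arbitrary coding.

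Corollary 1 and Theorem 4 carry these bounds over to subspace tracking. The logarithmic overhead of [3] is attainable without any geometry. When the topology is unknown, a logarithmic factor is necessary even for trackers that do not use consensus.

## II. PRELIMINARIES

### A. System Model and Problem Formulation

The nodes $\mathcal N=\{0,\dots,N-1\}$ know $N$ and their own labels. A *packet* consists of $\ell$ symbols from a field $\mathbb F$. In round $\tau$, each node chooses a packet based on its input, its past receptions, and shared randomness. An adversary then chooses a strongly connected directed graph $G_\tau$. Each node receives the packets of its in-neighbors, labeled by sender. Connected undirected graphs are a special case. Interference is not modeled.

In *$k$-consensus*, node $n$ holds $k$ packets $x_n\in\mathbb F^{k\ell}$, and every node must output $\sum_n x_n$. A protocol that takes $T$ rounds has amortized cost $T/k$.

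The lower bounds concern finite alphabets. The protocols work over every finite field and, in exact arithmetic, over $\mathbb R$. They are linear in the inputs and place at most one control bit in a symbol, so they do not pack several values into one real number.

In *subspace tracking*, independent zero-mean signals $s_t\in\mathbb R^N$ have a common law with covariance $C$ and principal eigenvector $v$. Node $n$ observes $s_t(n)$ and estimates $v(n)$, up to a global sign. A node that sends $b$ symbols per measurement completes a round every $\ell/b$ measurements. Thus $b$ is the ratio of the two timescales.

### B. Review of Oja's Rule with Batches

Let $C_i$ be the sample covariance of the $i$th batch of $R$ signals. The recursion of [3] is
$$\hat v_{i+1}=\hat v_i+\frac{\alpha}{i+i_0}\left[C_i\hat v_i-\hat v_i\hat v_i^{T}C_i\hat v_i\right],\tag{1}$$
and $R=1$ gives Oja's rule. Each node can update its entry once it knows the $R$ sums $s_t^T\hat v_i$.

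Suppose that $E\|s_t\|^6<\infty$ and that the top eigenvalues of $C$ satisfy $2\alpha(\lambda_1-\lambda_2)>1$. The central limit theorem for stochastic approximation [15] states that, conditioned on convergence to $\pm v$, the vector $\sqrt i(\hat v_i\mp v)$ is asymptotically normal. Its limiting covariance $\Sigma$ solves
$$(\alpha H+I/2)\Sigma+\Sigma(\alpha H+I/2)=-\alpha^2\Gamma/R.$$
Here $H=C-\lambda_1I-2\lambda_1vv^T$, and $\Gamma$ is the covariance of $(I-vv^T)s_ts_t^Tv$.

The error scaled by $\sqrt t=\sqrt{iR}$ therefore has limiting covariance $K_{\rm oja}=R\Sigma$. As noted in [3], this does not depend on $R$. For Gaussian signals with $C=I+vv^T$ and $\alpha=1$, we have $\operatorname{tr}K_{\rm oja}=2(N-1)$.

### C. Review of Linear Network Coding

The following is the standard algebraic max-flow argument [16], with a union bound over topologies as in [8].

**Lemma 1:** Suppose each node in a known set $A$ holds $k$ packets, and let $\mathcal G$ be a set of graph sequences of length $T$. Assume $\mathbb F=\mathbb R$ or $|\mathbb F|^\ell>|\mathcal G|\,2^NkNT$. There is a $T$-round linear code with the following property for every sequence in $\mathcal G$ and every $A'\subseteq\mathcal N$. Suppose that every chain $S_0\subseteq\dots\subseteq S_T\subseteq\mathcal N\setminus A'$ satisfies
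$$\sum_{\tau=1}^T\big|\{u\in S_{\tau-1}: u\text{ has an out-neighbor outside }S_\tau\text{ in }G_\tau\}\big|\ \ge\ k\,|A\cap S_0|.\tag{2}$$
Then all $k|A|$ source packets are linear functions of the packets held jointly by $A'$.

*Proof:* For finite $\mathbb F$, view packets as elements of the extension field of degree $\ell$. Each node sends a linear combination of its own and its received packets. The coefficients are indeterminates indexed by node, round, and the identity of the packet being combined (its index, or its sender and round).

Form the time-expanded network. It has source arcs of capacity $k$, storage arcs of infinite capacity, and one unit arc per transmission, which feeds all receivers of that transmission. A minimal finite cut corresponds to a chain as above. Its capacity is $k|A\setminus S_0|$ plus the left side of (2).

Under (2), an integral flow of value $k|A|$ therefore exists. This flow is a $0/1$ choice of coefficients that delivers every source packet to $A'$. Hence some full-size minor of the transfer matrix is a nonzero polynomial, of degree at most $kNT$. The product of these minors over all sequences and sets $A'$ satisfying (2) has degree less than the field size. Choose coefficients at which it is nonzero. ∎

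Decoding requires the graph sequence. Each node knows its own in-neighbors, and the set of nodes that know a flooded item grows in every round. So, if a description of the sequence fits in a packet, everyone learns it in $N$ further rounds. We call this step a *report*.

For $A=\{a\}$ and any singleton $A'$, condition (2) holds with $T=k+N$. Indeed, a chain changes in at most $N$ rounds, and if $a\in S_0$ every other round contributes at least one. One node can thus disseminate $k$ packets in $k+2N$ rounds, report included.

## III. RETROSPECTIVE HIERARCHICAL AVERAGING

Hierarchical averaging [4] passes partial sums to ever smaller sets of representatives, which are fixed by the geometry. An adversary who knows the next set of representatives can put it behind a single link. We therefore elect the representatives *after* the transmissions.

A layer starts with a known set $A$ whose members hold shares $y_a\in\mathbb F^{k\ell}$ with $\sum_{a\in A}y_a=\sum_nx_n$. Initially $A=\mathcal N$. The layer has three steps.

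1. Run the code of Lemma 1 for $T=2(\Delta k+N)$ rounds, followed by a report.
2. By a common rule, choose a set $A'$ that satisfies (2) and has $|A'|\le\lceil|A|/2\rceil$.
3. Write the sum as a linear combination of packets held by $A'$. Each member of $A'$ takes its own terms as its new share.

No member of $A'$ needs to decode anything by itself. When one representative remains, it disseminates the sum.

**Theorem 1:** Suppose every $G_\tau$ is undirected and connected, with degree at most $\Delta$. There is an absolute constant $c$ such that, if $\ell\ge c\Delta^2N^2\log N$, then $k$-consensus can be solved deterministically in $O((\Delta k+N)\log N)$ rounds.

*Proof:* We show that step 2 is always possible. If $|A|$ is odd, set one member aside.

In each round $\tau$, pair the remaining members so as to minimize the total length of the connecting paths in a spanning tree of $G_\tau$. By a folklore argument, these paths are edge-disjoint: if two shared an edge, pairing the endpoints on each side of that edge would reduce the total length.

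The $T$ pairings form a $T$-regular multigraph. In a maximum cut of this multigraph, every vertex has at least $T/2$ edges to the other side. Let $A'$ consist of the smaller side and the member set aside. Then $|A'|\le\lceil|A|/2\rceil$.

Consider a chain that avoids $A'$, and let $a\in A\cap S_0$. In at least $T/2-N=\Delta k$ rounds, the partner of $a$ lies in $A'$ and $S_{\tau-1}=S_\tau$. In each such round the path from $a$ leaves $S_\tau$. Different paths leave through different edges, and each node is on at most $\Delta$ edges. The left side of (2) is therefore at least $|A\cap S_0|\cdot\Delta k/\Delta$, as required.

For $k\le N$, the protocol takes $\lceil\log_2N\rceil(2\Delta k+3N)+k+2N$ rounds. There are at most $N^{\Delta NT}$ graph sequences per layer, so the stated $\ell$ suffices for Lemma 1 and for the reports. For $k>N$, process $N$ packets at a time. ∎

## IV. CONSENSUS OVER ARBITRARY NETWORKS

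The pairing argument loses a factor $\Delta$ and does not apply to directed links. For general networks we use queue balancing, which was developed for flows in changing networks in [17] and applied to computation in [10]. As in [18], a handover is decided after the transmission. The main new step is Lemma 3, which bounds the loss from transmitting to an unknown receiver.

We need a form of a theorem of Lovász [19], whose proof we include. Write $\mathrm{in}(Q)$ and $\mathrm{out}(Q)$ for the capacities entering and leaving a vertex set $Q$.

**Lemma 2:** Let $\sigma$ be a vertex of a capacitated directed graph with $\mathrm{out}(\sigma)>\mathrm{in}(\sigma)$. Suppose $\mathrm{out}(Q)\ge c$ for every nonempty $Q\not\ni\sigma$. Then the maximum flow from $\sigma$ to some other vertex exceeds $c$.

*Proof:* Suppose not. For $w\ne\sigma$, let $Q_w$ be the largest minimizer of $\mathrm{in}(Q)$ subject to $w\in Q\not\ni\sigma$. Then $\mathrm{in}(Q_w)\le c$. If $u\in Q_w$, then $\mathrm{in}(Q_u\cap Q_w)\ge\mathrm{in}(Q_u)$. Submodularity gives $\mathrm{in}(Q_u\cup Q_w)\le\mathrm{in}(Q_w)$, so $Q_u\subseteq Q_w$.

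Let $Q_{w_1},\dots,Q_{w_m}$ be the distinct maximal sets among these. They cover every vertex except $\sigma$. The set $Q_i'$ of vertices covered only by $Q_{w_i}$ contains $w_i$. An arc that leaves $Q_i'$ either ends at $\sigma$ or enters some other $Q_{w_j}$. An arc that leaves $\sigma$ also enters some $Q_{w_j}$. Hence
$$cm+\mathrm{out}(\sigma)\le\sum_i\mathrm{out}(Q_i')+\mathrm{out}(\sigma)\le\mathrm{in}(\sigma)+\sum_j\mathrm{in}(Q_{w_j})\le\mathrm{in}(\sigma)+cm,$$
a contradiction. ∎

We gather the sums at node $0$. The *state* of one scalar sum is the set $S\subseteq\mathcal N\setminus\{0\}$ of other nodes that hold a share of it. Write $B+w=(B\cup\{w\})\setminus\{0\}$. When $u\in S$ hands its share to $w$, the state becomes $(S\setminus u)+w$.

Given weights $q_S\ge0$ with $q_\emptyset=0$, define
$$\gamma(S,u,w)=\big(q_S-q_{(S\setminus u)+w}\big)_+,\qquad q^*=\max_Sq_S,\qquad\kappa=8\lceil\log_{4/3}N\rceil.$$
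An *in-tree* is a parent map $p:\mathcal N\setminus\{0\}\to\mathcal N$ whose iterates lead every node to $0$. Every strongly connected graph contains one.

**Lemma 3:** For every $q$ there are probability distributions $\pi_u$, $u\neq0$, on the states containing $u$, such that every in-tree $p$ satisfies
$$\sum_{u\ne0}\sum_S\pi_u(S)\,\gamma(S,u,p(u))\ge q^*/\kappa.\tag{3}$$

*Proof:* By the minimax theorem, it suffices to fix a random in-tree $p$ and prove $q^*\le\kappa g$, where
$$g=\sum_ug_u,\qquad g_u=\max_{S\ni u}E\,\gamma(S,u,p(u)).$$
We show that for every state $A$ of size $j\ge1$ there is a state $A'$ with
$$|A'|\le3j/4,\qquad q_A\le q_{A'}+8g.\tag{4}$$
Iterating (4) reaches the empty state in at most $\lceil\log_{4/3}N\rceil$ steps, which proves the lemma.

*Choice of sinks.* Give each arc $(u,w)$ capacity $4\Pr[p(u)=w]$. Every in-tree leaves every nonempty set $Q\not\ni0$, so $\mathrm{out}(Q)\ge4$. Add a source $\sigma$ with a unit arc to each member of $A$. Start with the sink set $Z=\{0\}$.

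Suppose a maximum flow $f$ from $\sigma$ to $Z$ has value $|f|<j/2$. Consider the residual network on the vertices reachable from $\sigma$. It contains no sink, and no residual arc leaves it. By flow conservation, each nonempty set $Q\not\ni\sigma$ in it has the same outgoing capacity as in the original network, which is at least $4$. Moreover,
$$\mathrm{out}(\sigma)=j-|f|>|f|\ge\mathrm{in}(\sigma).$$
By Lemma 2, adding some vertex to $Z$ raises the maximum flow by more than $4$.

The flow never exceeds $j$, so at most $j/4$ vertices are added in this way. We end with a flow in which each $a\in A$ supplies $f_a\in[0,1]$, and $\sum_af_a\ge j/2$.

*A potential on nodes.* For each state $B$, let
$$\psi_B(u)=\Big(q_{B+u}-\max_{w\in Z\cup B}q_{B+w}\Big)_+,\qquad\phi(u)=\max_B\psi_B(u).$$
Each $\psi_B$ vanishes on $Z\cup B$. For $u\ne0$, it satisfies $E(\psi_B(u)-\psi_B(p(u)))_+\le g_u$. This is trivial for $u\in B$, and otherwise follows by taking $S=B+u$ in the definition of $g_u$. The function $\phi$ satisfies the same inequality, as one sees by taking the $B$ that is maximizing at $u$.

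Since $\phi$ vanishes on $Z$, flow conservation and the capacity constraints give
$$\sum_{a\in A}f_a\phi(a)=\sum_{u,w\in\mathcal N}f(u,w)\big(\phi(u)-\phi(w)\big)\le4g.$$
The $\lceil j/2\rceil$ members of $A$ with the smallest $\phi$ therefore have total potential at most $8g$.

*Moving the shares.* Starting from state $A$, treat in turn each of these members $a$ that is not in $Z$. Write the current state as $B+a$ with $a\notin B$. Replace it by $B+w$, where $w\in Z\cup B$ maximizes $q_{B+w}$. The weight falls by at most $\psi_B(a)\le\phi(a)$. The final state has at most $\lfloor j/2\rfloor+j/4$ members, which proves (4). ∎

**Theorem 2:** For some packet length $\ell=2^{O(N)}$, a deterministic protocol solves $k$-consensus over every sequence of strongly connected directed graphs in
$$O(k\log N)+2^{O(N)}$$
rounds. If each node learns its current out-neighbors before choosing its packet, then $11k+2^{O(N)}$ rounds suffice.

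*Proof:* Take $\ell\ge2\kappa N2^N$ to be a multiple of $4\kappa$, large enough for reports and for Lemma 1 with $k=N$ and $T=2N$. An *epoch* consists of $N$ data rounds and a report. Let $q_S$ be the number of admitted, unfinished scalar sums in state $S$ at the start of an epoch. These counts depend only on past reports, so all nodes know them and compute the same $\pi$ in Lemma 3.

In each data round, and for each state $S\ni u$ with $q_S\ge N^2\ell$, node $u$ sends its shares of $\lfloor\ell\pi_u(S)\rfloor$ sums in state $S$. The threshold lets us reserve these sums in advance so that none is used twice in an epoch.

After the report, the nodes agree on an in-tree $p_\tau$ of each $G_\tau$. A share sent by $u$ in round $\tau$ is handed to $p_\tau(u)$ if $\gamma(S,u,p_\tau(u))>0$. The receiver then adds it to its own share, and $u$ deletes it. Finally, up to $N\ell/(4\kappa)$ new sums are admitted in state $\mathcal N\setminus\{0\}$.

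Let $\delta$ be the change in $q$ during the epoch, so that $\|\delta\|_1\le3N^2\ell$. By (3), the handovers of one round reduce the total weight by at least
$$\ell q^*/\kappa-N2^Nq^*-N^3\ell^2\ \ge\ \ell q^*/(2\kappa)-N^3\ell^2.$$
The two subtracted terms on the left account for rounding and for states below the threshold. Admissions add at most $N\ell q^*/(4\kappa)$. Hence
$$\|q+\delta\|_2^2-\|q\|_2^2\le-N\ell q^*/(2\kappa)+11N^4\ell^2.$$
This is negative when $q^*>22\kappa N^3\ell$. Since $\|q\|_2^2\le2^N(q^*)^2$, at most $2^{O(N)}\ell$ admitted sums are ever unfinished.

All $k\ell$ sums are admitted within $8\kappa k+2N$ rounds. Flooding the remaining shares one packet at a time takes $2^{O(N)}$ rounds. Node $0$ then disseminates the result in blocks of $N$ packets, using at most $3k+3N$ rounds. The total is $(8\kappa+3)k+2^{O(N)}$.

Now suppose that $u$ knows its out-neighbors. It chooses the state $S$ and out-neighbor $w$ that maximize $\gamma(S,u,w)$, and sends $\ell$ shares in that state for $w$, subject to the same threshold. Any state can be emptied along an in-tree, children before parents, with at most one handover per node. The maximal gains therefore add up to at least $q^*$, and the analysis above applies with $\kappa=1$. ∎

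**Corollary 1:** Assume exact real arithmetic, the conditions of Section II-B, and the packet length of Theorem 2. Over every sequence of strongly connected graphs, $b=O(\log N)$ scalars per node per measurement suffice to compute the iterates (1), one batch late, with $R=2^{O(N)}$. The limiting error covariance, in the sense of Section II-B, is $K_{\rm oja}$. For undirected graphs of bounded degree, the same holds with $\ell=O(N^2\log N)$ and $R=N\ell$.

*Proof:* Take $k=2^{O(N)}$ in Theorem 2, or $k=N$ in Theorem 1, so that $T/k=O(\log N)$. Set $R=k\ell$ and $b=T/k$. The $R$ inner products of a batch form one instance of $k$-consensus. It finishes within $T\ell/b=R$ measurements, while the next batch arrives. ∎

## V. LOWER BOUNDS

### A. A Randomly Relabeled Path

Let $L=\lfloor\log_2N\rfloor\ge2$, and identify $0,\dots,2^L-1$ with $L$-bit strings. In round $\tau$, draw a fresh uniform string $r_\tau$ and place node $n$ at position $n\oplus r_\tau$ of a path. Any remaining nodes have zero inputs and extend the path, in a fixed order, beyond position $0$. We call this the *random path*. The bounds below hold even if all past graphs are revealed to every node for free.

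A *level-$j$ cell* is a set of $2^j$ nodes that share their top $L-j$ bits. It always occupies an aligned block of positions. For $1\le j\le L$, let $U_j$ be the set of strings whose $j$ lowest bits are all equal. This is a group under $\oplus$, of size $2^{L-j+1}$, and $U_{j+1}$ has index two in $U_j$. In round $\tau$, only the nodes in $r_\tau\oplus U_j$ can be heard outside their level-$j$ cells.

Let $\Pi_j$ be the record of the packets these nodes send in rounds $1,\dots,T$. Then $\Pi_{j+1}$ is part of $\Pi_j$. From here on, we condition on all $r_\tau$ and on the protocol's randomness, and we measure information in nats.

The behavior of a level-$j$ cell is determined by its own inputs and by $\Pi_j$. This gives the usual *rectangle property*: the inputs consistent with a value of $\Pi_j$ form a product set over the level-$j$ cells. Independent cells therefore remain independent given $\Pi_j$. Since $\Pi_1$ contains the packets of all $2^L$ nodes, for $j=1$ the same is true of individual nodes.

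The next lemma says that all levels draw on one transmission budget. Its entropy comparison is modeled on converses for erasure broadcast channels with feedback [20], [21].

**Lemma 4:** Suppose packets take $e^h$ values. Let $W_1,\dots,W_L$ be functions of the inputs, with $W_{j+1}$ a function of $W_j$. Then
$$\sum_{j=1}^{L-1}\frac{I(W_j;\Pi_j\mid W_{j+1})}{|U_j|}\le Th.\tag{5}$$

*Proof:* Let $W$ be any function of the inputs, and fix a round $\tau$. For a fixed node set $D$, let $e_j(D)$ be the entropy of the packets that $D$ sends in round $\tau$, given $W$, the strings $r_1,\dots,r_{\tau-1}$, and the earlier rounds of $\Pi_j$.

These variables and the packets of round $\tau$ are jointly independent of $r_\tau,r_{\tau+1},\dots$. The $\tau$th term in the chain rule for $H(\Pi_j\mid W)$ is therefore the average of $e_j(D)$ over the cosets $D$ of $U_j$.

Each such coset is the union of two cosets $D',D''$ of $U_{j+1}$. By subadditivity, and because conditioning reduces entropy,
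$$e_j(D)\le e_{j+1}(D')+e_{j+1}(D'').$$
Averaging over cosets and summing over rounds gives $H(\Pi_j\mid W)\le2H(\Pi_{j+1}\mid W)$.

Taking $W=W_{j+1}$, the $j$th term of (5) satisfies
$$\frac{H(\Pi_j\mid W_{j+1})-H(\Pi_j\mid W_j)}{|U_j|}\le\frac{H(\Pi_{j+1}\mid W_{j+1})}{|U_{j+1}|}-\frac{H(\Pi_j\mid W_j)}{|U_j|}.$$
The sum telescopes to at most $H(\Pi_L)/|U_L|\le Th$. ∎

### B. Consensus

**Theorem 3:** Let $\mathbb F$ be finite, $N\ge4$, and $\ell$ arbitrary. Suppose a $T$-round protocol solves $k$-consensus on the random path with error probability at most $\epsilon$ for every input. Then
$$T\ge\tfrac14\big((1-\epsilon)k-1\big)\log_2N.$$

*Proof:* Give the first $2^L$ nodes independent uniform inputs. Let $W_1$ be the list of these inputs. For $j\ge2$, let $W_j$ be the list of level-$j$ cell sums. For $j=1$, read "cell" below as "node".

Fix $j<L$. Let $B_0$ be the cell of node $0$, and let $Y_B$ be the sum over another cell $B$. The output of node $0$ is a function of $\Pi_j$ and the inputs $x_{B_0}$. Conditional independence of the cells and Fano's inequality give
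$$H(Y_B\mid\Pi_j)\le H(W_L\mid\Pi_j,x_{B_0})\le\epsilon kh+\ln2.$$

Given $W_{j+1}$, the list $W_j$ is specified by $d_j$ independent uniform cell sums, which we may choose to exclude $B_0$. Here $d_1=\frac34|U_1|$, and $d_j=2^{L-j-1}=\frac14|U_j|$ for $j\ge2$. Hence
$$I(W_j;\Pi_j\mid W_{j+1})\ge d_j\big((1-\epsilon)kh-\ln2\big).$$
Substitute this into (5), and use $h\ge\ln2$ and $\sum_jd_j/|U_j|=(L+1)/4$. ∎

Theorems 2 and 3 show that the optimal amortized cost is $\Theta(\log N)$. For fixed $\Delta\ge2$ and $k\ge N$, the round count in Theorem 1 is optimal up to a constant factor.

### C. Subspace Tracking

Theorem 3 leaves open whether a tracker could save communication by avoiding exact sums. The next result covers all trackers. Recall that Oja's rule has $\operatorname{tr}K_{\rm oja}=2(N-1)$ in the model below.

**Theorem 4:** Let $N=2^L\ge16$, and let the signals be Gaussian with $C=I+vv^T$. Let $\mathcal V$ be the set of positive unit vectors with $2/3\le Nv(n)^2\le4/3$ for all $n$. Consider any tracker on the random path whose nodes send $b>0$ bits per measurement, in packets of any fixed length. Its estimate $\hat v_t$ after $t$ measurements satisfies
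$$\liminf_{t\to\infty}\ \sup_{v\in\mathcal V}\ t\,E\min_\pm\|\hat v_t\pm v\|^2\ \ge\ 2(N-1)\Big(1+\tfrac1{12}e^{-44b/L}\Big).$$
In particular, coming within a factor $1+\epsilon$ of $2(N-1)$ requires $b\ge\frac1{44}\log_2N\cdot\ln\frac1{12\epsilon}$.

*Proof:* *Reduction.* At time $t$, let each node take the absolute value of its estimate, clip it to $[0,1]$, round it to a multiple of $1/t$, and flood it. The result is within $\min_\pm\|\hat v_t\pm v\|+\sqrt N/t$ of $v$. For fixed $N$, flooding takes $O(\log t)$ rounds, so $Th\le bt$ for large $t$.

Both level-$(L-1)$ cells now know this estimate. By the rectangle property, it is a function of $\Pi_{L-1}$. We bound the Fisher information $J$ of $\Pi_{L-1}$ on the tangent space $v^\perp$.

*Lost information.* For a unit vector $e\perp v$, the score of the full data is
$$\Lambda_e=\tfrac12\sum_{i\le t}(e^Ts_i)(v^Ts_i).$$
It has variance $t/2$, so
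$$e^TJe=t/2-E\operatorname{Var}(\Lambda_e\mid\Pi_{L-1}).\tag{6}$$

Write the data of node $n$ as $v(n)z+\xi_n$, where $z$ and the $\xi_n$ are independent standard normal vectors in $\mathbb R^t$. Further conditioning can only reduce the expected variance in (6). We may therefore condition on $z$ and regard the $\xi_n$ as the inputs.

Fix a level $1\le j<L$, which has $M=N/2^j$ cells. For each cell $B$, let
$$Y_B=\sum_{n\in B}v(n)\xi_n,\qquad w_B=\sum_{n\in B}v(n)^2\ge\frac2{3M}.$$
In each cell, choose an orthonormal basis of the vectors supported on that cell and orthogonal to $v$. This gives $N-M$ tangent directions $e$. The vectors $\eta_e=\sum_ne(n)\xi_n$ are independent and standard normal, and $\Lambda_e=\frac12\langle\eta_e,\,z+\sum_{B'}Y_{B'}\rangle$.

Let $\Sigma_e$ and $\Sigma_{B'}$ be the covariances of $\eta_e$ and $Y_{B'}$ given $\Pi_j$. If $e$ is supported on $B$, conditioning on $\Pi_j$ and the inputs of $B$ gives
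$$E\operatorname{Var}(\Lambda_e\mid\Pi_{L-1})\ge\frac14\sum_{B'\ne B}E\,\eta_e^T\Sigma_{B'}\eta_e\ge\frac14\sum_{B'\ne B}E\operatorname{tr}(\Sigma_e\Sigma_{B'}).$$

Put $I_e=I(\eta_e;\Pi_j)$ and $I_B=I(Y_B;\Pi_j)$. Since Gaussians maximize entropy for a given covariance,
$$E\ln\det\Sigma_e\ge-2I_e,\qquad E\ln\det\Sigma_{B'}\ge t\ln w_{B'}-2I_{B'}.$$
The inequality $\operatorname{tr}(\Sigma_e\Sigma_{B'})\ge t(\det\Sigma_e\det\Sigma_{B'})^{1/t}$ and Jensen's inequality then yield
$$E\operatorname{tr}(\Sigma_e\Sigma_{B'})\ge t\,w_{B'}\exp\big(-2(I_e+I_{B'})/t\big).$$

Sum over the $(N-M)(M-1)$ pairs $(e,B')$, apply Jensen's inequality again, and use $2\le M\le N/2$. This gives
$$\operatorname{tr}J\le\frac{(N-1)t}2-\frac{Nt}{24}\exp\Big(-\frac2t(\mu_j+\nu_j)\Big),\tag{7}$$
where $\mu_j$ is the average of the $I_e$ and $\nu_j$ is the average of the $I_B$.

*Choice of level.* Independence of the $\eta_e$ gives $\sum_eI_e\le H(\Pi_j)\le2Mbt$. Hence $\mu_j\le4bt/2^j$.

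To bound $\nu_j$, let $W_j=(Y_B)_B$. For sibling cells $B,B'$, put $\theta=w_B/(w_B+w_{B'})\in[\frac13,\frac23]$. The entropy power inequality [22] states that differential entropy satisfies
$$\mathsf h(\sqrt\theta X+\sqrt{1-\theta}X')\ge\theta\,\mathsf h(X)+(1-\theta)\,\mathsf h(X')$$
for independent $X,X'$. Applying it to the normalized cell sums, conditionally on $\Pi_j$, gives
$$I(Y_B+Y_{B'};\Pi_j)\le\theta I_B+(1-\theta)I_{B'}\le\tfrac23(I_B+I_{B'}).$$

The cells are independent both with and without conditioning on $\Pi_j$, so mutual information adds over cells. Therefore
$$I(W_j;\Pi_j\mid W_{j+1})=I(W_j;\Pi_j)-I(W_{j+1};\Pi_j)\ge M\nu_j/3.$$
Since $|U_j|=2M$, Lemma 4 gives $\sum_j\nu_j\le6bt$.

At least $L/3$ levels satisfy $L/2\le j<L$, so one of them has $\nu_j\le18bt/L$. At that level $2^j\ge L$, and hence $\mu_j\le4bt/L$. By (7), every $v\in\mathcal V$ satisfies
$$\operatorname{tr}J\le\frac{(N-1)t}2\Big(1-\tfrac1{12}e^{-44b/L}\Big).\tag{8}$$

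*From information to error.* Let $v_0=N^{-1/2}(1,\dots,1)^T$. Parametrize a small cap in $\mathcal V$ by $v=\beta+\sqrt{1-\|\beta\|^2}\,v_0$, where $\beta\perp v_0$ and $\|\beta\|<\rho$. The trace of the Fisher information about $\beta$ is at most $\operatorname{tr}J/(1-\rho^2)$. Projecting an estimate of $v$ onto $v_0^\perp$ estimates $\beta$ with no larger error.

Take a smooth, compactly supported prior on this cap, with finite Fisher information trace $I_0$. By the van Trees inequality [23], the Bayes risk is at least
$$\frac{(N-1)^2}{E\operatorname{tr}J/(1-\rho^2)+I_0}.$$
Insert (8), multiply by $t$, and let $t\to\infty$ and then $\rho\to0$. The claim follows from $1/(1-x)\ge1+x$. ∎

## VI. CONCLUSION

We have shown that, with long packets, a stream of exact sums costs $\Theta(\log N)$ transmissions per node per sum in an unknown, time-varying connected network. The logarithm comes from not knowing who will hear the next packet. Knowledge of all past topologies does not remove it, while knowledge of one's current out-neighbors does. The same factor suffices for subspace tracking at the centralized rate with real scalars, and it is necessary for nearly centralized accuracy with finitely many bits.

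Several questions remain open. Our protocols need long packets, and the protocol for general networks needs exponential packet length and latency. We have also not proved a finite-precision tracking result that matches Theorem 4.
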